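\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Single-Switch Advertising under Word-of-Mouth:\\ A Sharp Threshold and the Hardness of the\\ Constant Capacity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Advertising can bring a service provider more customers than it can serve, and the resulting word-of-mouth (WoM) then erodes its reputation. In the finite-horizon model of Dipkaya, Batun and \c{C}avdar, a single switch from high to low advertising is known to be optimal when capacity is flexible or can never be exceeded. We determine exactly how far this guarantee extends when capacity binds. For any continuous nondecreasing demand curve, a single switch is optimal for all horizons, starting reputations, high levels and advertising costs if and only if low advertising sustains every sell-out. Under the same condition, nonincreasing advertising is optimal for any finite menu of levels. For the original demand curve, the condition is an explicit threshold on the weight of WoM, and above it the guarantee fails for every horizon of two or more periods. We then prove that the unrestricted problem is intractable in the worst case. Fix any rational WoM weight in $(0,1)$, and let the horizon $N$ be given in unary and the other parameters in binary. It is NP-hard to distinguish a firm that can earn one fifth of its full-capacity revenue from a firm that must lose that amount, and NP-hard to approximate maximum sales within a factor $N^{1-\epsilon}$. There are also instances in which every profitable policy switches $\Omega(N)$ times.
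\end{abstract}

\section{Introduction}

Customers of delivery platforms, call centers and similar services care whether they will be served when they ask, and they learn about this from one another. A provider can raise their expectations by advertising. If capacity is limited, however, a successful campaign lowers the fill rate, and word-of-mouth (WoM) about unserved requests pulls expectations down again. The timing of advertisements therefore matters as well as their number.

Dipkaya, Batun and \c{C}avdar \cite{DBC} model this feedback for a firm that chooses a high or a low advertisement level in each of $N$ periods. Their main structural result is that a firm aware of the feedback can restrict itself to \emph{single-switch} sequences, in which all high periods precede all low periods. This replaces $2^N$ candidates by $N+1$. They prove it for flexible capacity and for a constant capacity that demand can never exceed. In both settings WoM is never negative. When capacity can bind, they describe the problem as not tractable and give partial results.

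We study the following questions.
\begin{itemize}
\item When is a single switch guaranteed to be optimal for a firm that can suffer negative WoM?
\item Does the answer depend on the demand curve or on there being only two levels?
\item When the guarantee fails, can a few more switches, or an efficient algorithm, recover most of the profit?
\end{itemize}

For any continuous nondecreasing demand curve, we show that a single switch is optimal for all horizons, starting reputations, high levels and advertising costs exactly when low advertising sustains every sell-out (Theorem~\ref{thm:char}). Under that condition, sorting any sequence of levels into nonincreasing order weakly raises sales in every period. For the demand curve of \cite{DBC}, the condition is an explicit threshold on the WoM weight, and it is sharp for each horizon $N\ge2$ (Theorem~\ref{thm:threshold}).

The answer to the last question is negative in the worst case. For each fixed rational WoM weight in $(0,1)$, we encode 3-SAT in the remaining parameters of the original model (Theorem~\ref{thm:hard}). On a long enough horizon, a satisfiable formula gives a firm that can sell out in about half of all periods, while an unsatisfiable one gives a firm whose demand vanishes early under every policy. It is therefore NP-hard even to decide whether operating can be profitable. The construction uses high-precision parameters, and it does not show that every market above the threshold is hard.

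Section~\ref{sec:lit} reviews related work and Section~\ref{sec:model} describes the model. Section~\ref{sec:analysis} states the results, Section~\ref{sec:num} compares them with the experiments in \cite{DBC}, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

The closest work is \cite{DBC}, whose model we adopt. A journal version has appeared \cite{BCD}. We have not had access to its full text, so all comparisons and proposition numbers refer to \cite{DBC}. Propositions 2 and 4 there give the two single-switch results, by exchanging adjacent decisions. Proposition 5 shows that if the high-reputation state is absorbing under low advertising, then low advertising is optimal once that state is reached. The sufficiency part of our Theorem~\ref{thm:char} combines their exchange argument with this absorption condition. We add that the condition governs the whole horizon, that it is necessary, and that it has a closed form.

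The shape of advertising schedules is a classical subject; see the survey \cite{HLL}. Pulsing has been explained by S-shaped response \cite{Feinberg} and by wear-out \cite{NMS}. Here repeated switching is caused by the fill rate. Demand that depends on past service is studied by Adelman and Mersereau \cite{AM} and by Af\`eche, Araghi and Baron \cite{AAB}. \c{C}avdar and Erkip \cite{CE} find that WoM can favor cyclic shipment policies.

Several related switching problems are NP-hard, including optimal switching between two matrices \cite{WH} and optimal ordering of piecewise linear functions \cite{KMS}. In those results the dimension or the number of functions grows with the input. Our problem has one state variable, two actions, stationary dynamics and a fixed number of parameters, so the formula must be stored in the digits of those parameters. We know of no earlier hardness proof for it.

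Our reduction draws on three known ideas. Reading the digits of a real number with an expanding map is standard in the simulation of computation by dynamical systems \cite{Moore,KCG}. Disabling rows of a repetitive integer program through its right-hand side appears in \cite{KPR}. Routing networks \cite{Benes,Waksman} are used to make constraint systems regular in work on probabilistically checkable proofs \cite{PS}.

\section{Modeling}\label{sec:model}

The firm enters period $i\in\{1,\dots,N\}$ with reputation $R_i\in[0,1]$ and chooses an advertisement level $A_i\in[L,1]$, where $0\le L<1$. Write
\[
f_a(x)=x+(1-x)a,\qquad\text{so that}\qquad 1-f_a(x)=(1-a)(1-x).
\]
The maps $f_a$, $a\in[0,1]$, are affine and nondecreasing, and they commute. The post-advertisement reputation is $x_i=f_{A_i^\alpha}(R_i)$, where $\alpha>0$ is the advertisement resistance. We put $\ell=L^\alpha$.

Demand is $D_i=D(x_i)$, where $D:[0,1]\to[0,\Lambda]$ is continuous and nondecreasing. With capacity $S_i$ and WoM weight $w\in[0,1]$, the next reputation is
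\[
R_{i+1}=\begin{cases}(1-w)x_i+w\min\{1,S_i/D_i\},&D_i>0,\\ x_i,&D_i=0.\end{cases}
\]
Given a price $p$, a capacity cost $0\le c<p$ and an advertising cost $c_A\ge0$, the firm maximizes
\[
\Pi=\sum_{i=1}^N\bigl(p\min\{D_i,S_i\}-cS_i-c_AA_i\bigr).
\]
It knows the dynamics, so it is the \emph{aware} firm of \cite{DBC}. We denote its optimal profit by $\Pi^*$.

In the \emph{two-level problem}, $A_i\in\{L,H\}$ with $L<H\le1$. A sequence is single-switch if it is nonincreasing; the two constant sequences are included. The \emph{base model} of \cite{DBC} is the two-level problem with
\begin{equation}\label{eq:D}
D(x)=\begin{cases}\Lambda(1-q/x),&x>q,\\0,&x\le q,\end{cases}\qquad q=\frac{u+p}{m}\in(0,1),
\end{equation}
where $u$ is the reservation utility and $m$ is the monetary value of reputation.

\subsection{Constant Capacity}
Unless stated otherwise, $S_i=S>0$ in all periods, and we write $s=S/\Lambda$. Then $R_{i+1}=G(x_i)$, where $G(x)=x$ if $D(x)=0$, and otherwise
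\[
G(x)=(1-w)x+wF(x),\qquad F(x)=\min\{1,S/D(x)\}.
\]
Period $i$ is a \emph{sell-out} if $D_i\ge S$. If sell-outs are possible, $x^*$ denotes the least $x$ with $D(x)\ge S$.

\subsection{Variable Capacity}
Here the firm also chooses $S_i\in[0,S]$ in each period. Capacity above $\Lambda$ is useless, so the flexible capacity model of \cite{DBC} is the case $S=\Lambda$.

\section{Analysis}\label{sec:analysis}

We first characterize when a single switch suffices, and then turn to the unrestricted problem.

\subsection{Constant Capacity Firms}

We say that \emph{low advertising sustains every sell-out} if, for all $x\in[0,1]$,
\begin{equation}\label{eq:A}
D(x)\ge S\quad\Longrightarrow\quad D\bigl(f_\ell(G(x))\bigr)\ge S.\tag{A}
\end{equation}

\begin{theorem}\label{thm:char}
Fix a continuous nondecreasing demand curve $D$ and the parameters $S$, $w$, $L$ and $\alpha$. Under constant capacity, the following are equivalent.
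\begin{itemize}
\item[(i)] Condition \eqref{eq:A} holds.
\item[(ii)] For every $N$ and $R_1$, sorting any sequence in $[L,1]^N$ into nonincreasing order does not lower sales in any period.
\item[(iii)] For every $N$, $R_1$, $H\in(L,1]$ and $c_A>0$, the two-level problem has an optimal single-switch sequence.
\end{itemize}
\end{theorem}

Appendix~\ref{app:char} contains the proof. Sorting does not change total advertising cost. Under \eqref{eq:A}, a nonincreasing sequence is therefore optimal for every finite menu in $[L,1]$, whatever each level costs. With two levels, it is enough to evaluate $N+1$ sequences.

Condition \eqref{eq:A} allows negative WoM, and it allows reputation to fluctuate. The next result shows how much WoM it tolerates in the base model.

\begin{theorem}\label{thm:threshold}
Consider the base model with constant capacity. If $q+s\ge1$, then \eqref{eq:A} holds for every $w$. If $q+s<1$, put $P=q+s$, $X=\bigl(\frac{q}{1-s}-\ell\bigr)/(1-\ell)$ and
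\begin{equation}\label{eq:wstar}
w^*=\begin{cases}
\dfrac{1-q}{(1-s)(1-\ell)},&\text{if } qX(1-P)^2\le s(P-X),\\[3mm]
1-\left(\dfrac{\sqrt{qX}-\sqrt{s(P-X)}}{P}\right)^{2},&\text{otherwise.}
\end{cases}
\end{equation}
\begin{itemize}
\item[(a)] Condition \eqref{eq:A} holds if and only if $w\le w^*$. It holds for all $w\in[0,1]$ if and only if $s+(1-s)\ell\ge q$.
\item[(b)] If $w>w^*$, then for every $N\ge2$ there are $R_1$, $H$ and $c_A>0$ for which no single-switch sequence is optimal.
\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{app:threshold}. The case $q+s\ge1$ recovers Proposition 4 of \cite{DBC}. Since $w^*>0$, every smaller capacity also has a range of WoM weights for which a single switch is optimal. If $s\ge\min\{q,1-q\}$, that range is all of $[0,1]$.

\subsection{Variable Capacity Firms}

The same argument covers a firm whose capacity is flexible only up to a ceiling.

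\begin{corollary}\label{cor:var}
Suppose that the firm chooses $S_i\in[0,S]$ and that \eqref{eq:A} holds for the ceiling $S$. For every finite menu of levels in $[L,1]$, with an arbitrary cost for each level, some optimal policy has $A_1\ge\dots\ge A_N$ and $S_i=\min\{D_i,S\}$.
\end{corollary}

The proof is also in Appendix~\ref{app:char}. If $S=\Lambda$, then $G(x)\ge x$ and \eqref{eq:A} is automatic. The corollary thus extends Proposition 2 of \cite{DBC} to general demand curves, menus and ceilings.

\subsection{The Unrestricted Constant Capacity Problem}

Theorem~\ref{thm:threshold} leaves open the possibility that a slightly larger family of policies works above the threshold. The following reduction shows that this is not so in general.

\begin{theorem}\label{thm:hard}
Fix a rational $w\in(0,1)$. Given a 3-CNF formula $\varphi$ with $K\ge2$ clauses and a horizon $N$, one can construct, in time polynomial in $K$ and $N$, a rational instance of the base model with constant capacity, WoM weight $w$, $\alpha=1$ and $H\le1/500$ that has the following properties. For an integer $T$ computable from $\varphi$ in polynomial time, with $K\le T=O(K\log^2K)$:
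\begin{itemize}
\item[(a)] if $\varphi$ is satisfiable, some sequence sells out in at least $N/2-14T$ periods;
\item[(b)] if $\varphi$ is unsatisfiable, every sequence has positive demand in at most $2T$ periods.
\end{itemize}
\end{theorem}

Appendix~\ref{app:hard} gives the proof. The constructed firm moves in cycles. Advertising lifts its reputation in small steps until the first customers arrive. They are all served, and their WoM overloads the firm in the next period. Negative WoM then sends the reputation back below $q$, by about $\beta$ times the amount by which it had crossed $q$, where $\beta$ is a large integer. Each cycle thus reads one digit of the starting reputation in base $-\beta$, and each high advertisement adds the digits of $H/L-1$ to those not yet read. A negative digit causes a fall from which the firm cannot recover within the horizon. We choose the digits so that keeping them all positive amounts to satisfying $\varphi$.

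\begin{corollary}\label{cor:hard}
Fix a rational $w\in(0,1)$ and consider the base model with constant capacity, with $N$ given in unary and the other parameters in binary.
\begin{itemize}
\item[(a)] It is NP-hard to distinguish $\Pi^*\ge pSN/5$ from $\Pi^*\le-pSN/5$, even when $c=p/4$.
\item[(b)] For each fixed $\epsilon\in(0,1)$, it is NP-hard to approximate maximum total sales within a factor $N^{1-\epsilon}$.
\item[(c)] For infinitely many $N$, there is an instance with $\Pi^*\ge pSN/5$ in which every sequence with fewer than $N/2000$ changes of level has $\Pi\le-pSN/5$.
\end{itemize}
\end{corollary}

The corollary is proved in Appendix~\ref{app:cor}. Part (a) uses $K\le N=O(K\log^2K)$. An algorithm for it with running time $2^{o(N/\log^2N)}$, up to a polynomial in the input length, would therefore solve 3-SAT in time $2^{o(K)}$. For comparison, complete enumeration examines $2^N$ sequences.

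In the hard instances, $q\to1$ and $s\to0$ as $N$ grows, and $L$ and $H$ are exponentially small. Some use of high precision is unavoidable. If every parameter were a ratio of integers bounded by a fixed polynomial in $N$, the instances would form a sparse set, and no sparse set is NP-hard under many-one reductions unless $\mathrm{P}=\mathrm{NP}$ \cite{Mahaney}.

\section{Numerical Comparison and Discussion}\label{sec:num}

\subsection{The Threshold in Earlier Experiments}

Table~\ref{tab} evaluates \eqref{eq:wstar} for three constant capacity experiments in the appendices of \cite{DBC}, using the rounded parameters printed there. We ran no new optimizations.

\begin{table}[ht]
\centering\small
\caption{Single-switch guarantees and the aware firm's policies reported in \cite{DBC}.}\label{tab}
\begin{tabular}{p{3.5cm}p{2.4cm}p{2.1cm}p{6cm}}
\toprule
Experiment & Covered by \cite{DBC} & Covered here & Reported policies\\
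\midrule
Varying $w$, $S=279$ & no $w$ & $w\le0.517$ & Single-switch for the tested $w\le0.53$, but not for those from $0.54$ to $0.61$\\
Varying $S$, $w=0.99$ & $S\ge340$ & $S\ge274$ & Single-switch for the tested $S\ge307$, but not for those from $59$ to $228$\\
Varying $\alpha$, $w=0.42$ & no $\alpha$ & every $\alpha$ & Single-switch whenever the firm operates\\
\bottomrule
\end{tabular}
\end{table}

In the first two experiments, irregular schedules appear soon after the threshold is crossed. In the third, $w^*>0.74$ for every $\alpha$, which explains why none appear. The case $w=0.53$ shows that a particular instance above the threshold can still have a single-switch optimum.

\subsection{Managerial Insights}

A firm can test \eqref{eq:A} without knowing its costs, its horizon or its current reputation. If the test is passed, negative WoM only removes demand that could not have been served, and the strongest campaigns should come first. If it fails, an early campaign can deepen an overload and cost sales later, so it may be better to hold advertising back until WoM has had its effect.

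\section{Conclusion}\label{sec:concl}

We have given a necessary and sufficient condition for the single-switch guarantee under constant capacity, with a closed form in the base model. Without that condition, profitable policies may need linearly many switches, and deciding profitability is NP-hard for each fixed rational $w\in(0,1)$. We have not settled the complexity for $w=1$, or for a fixed market $(q,s,w)$ just above the threshold.

\begin{appendices}

\section{Proofs of Theorem \ref{thm:char} and Corollary \ref{cor:var}}\label{app:char}

Given $R_1$ and an advertisement sequence, let $\tilde x_i$ be the post-advertisement reputations of a benchmark firm that serves all of its demand. Its WoM map $\tilde G$ satisfies
\[
1-\tilde G(x)=(1-x)\bigl(1-w\mathbf 1\{D(x)>0\}\bigr).
\]
Both factors are nonnegative and nonincreasing, so $\tilde G$ is nondecreasing.

\begin{lemma}\label{lem:bench}
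For any capacities, $x_i\le\tilde x_i$ for all $i$. Under constant capacity and \eqref{eq:A}, we also have $\min\{D(x_i),S\}=\min\{D(\tilde x_i),S\}$ for all $i$.
\end{lemma}

\begin{proof}
Fill rates are at most one, so $R_{i+1}\le\tilde G(x_i)$. The first claim follows by induction from the monotonicity of $\tilde G$ and $f_a$. Under constant capacity, the two paths agree up to and including the first sell-out. By \eqref{eq:A} and $f_a\ge f_\ell$ for $a\ge\ell$, every later period is a sell-out. In those periods $D(\tilde x_i)\ge D(x_i)\ge S$.
\end{proof}

\paragraph{(i) implies (ii).}
Suppose that $A_k<A_{k+1}$, and let $R$ be the benchmark reputation at the start of period $k$. Exchanging the two levels leaves earlier periods unchanged and does not lower $\tilde x_k$. Moreover,
\[
1-\tilde x_{k+1}=(1-A_k^\alpha)(1-A_{k+1}^\alpha)(1-R)\bigl(1-w\mathbf 1\{D(\tilde x_k)>0\}\bigr),
\]
so the exchange does not lower $\tilde x_{k+1}$. By monotonicity it lowers no later $\tilde x_i$. Finitely many exchanges sort the sequence, and Lemma~\ref{lem:bench} transfers the comparison to actual sales.

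\paragraph{(ii) implies (iii).}
Sort an optimal sequence. Its costs are unchanged and its revenue does not fall.

\paragraph{(iii) implies (i).}
Suppose that \eqref{eq:A} fails at $x$. Then $\ell\le f_\ell(G(x))<x^*\le x$, so $x=f_\ell(R_1)$ for some $R_1\in(0,1]$. Also $G(x)<x$, which forces $w>0$ and $F(x)<1$. Choose $h\in(\ell,1]$ with $f_h(G(x))=x^*$, and take $H=h^{1/\alpha}$ and $N=2$. Write $f_h=f_\epsilon\circ f_\ell$ with $\epsilon>0$.

The sequence $(L,H)$ sells out twice, whereas $(L,L)$ does not sell out in period 2. Since $F$ is nonincreasing and $f_\epsilon$ is affine,
\[
G(f_\epsilon(x))\le(1-w)f_\epsilon(x)+wF(x)<(1-w)f_\epsilon(x)+wf_\epsilon(F(x))=f_\epsilon(G(x)).
\]
Under $(H,L)$ we therefore have $x_2=f_\ell(G(f_\epsilon(x)))<f_h(G(x))=x^*$, so this sequence also misses the second sell-out. Finally, $(H,H)$ costs more than $(L,H)$ and cannot sell more. For small $c_A>0$, the unique optimum is $(L,H)$, and (iii) fails. \qed

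\paragraph{Proof of Corollary \ref{cor:var}.}
By Lemma~\ref{lem:bench}, the profit of period $i$ before advertising costs is at most $(p-c)\min\{D(\tilde x_i),S\}$. The choice $S_i=\min\{D_i,S\}$ gives the same fill rates as constant capacity $S$, so under \eqref{eq:A} it attains this bound in every period. As shown above, sorting lowers no $\tilde x_i$. \qed

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

If $q+s\ge1$, demand never exceeds $S$. Then $G(x)\ge x$, and \eqref{eq:A} holds. Assume from now on that $P=q+s<1$. Then $X\le x^*=q/(1-s)<P$.

\paragraph{Part (a).}
Condition \eqref{eq:A} says that $G\ge X$ on $[x^*,1]$. On this interval,
\[
F(x)=\frac{sx}{x-q},\qquad G(x)=x-w\,\frac{x(x-P)}{x-q}.
\]
The inequality is automatic for $x\le P$. Hence \eqref{eq:A} holds if and only if $w\le\rho(x)$ for all $x\in(P,1]$, where
\[
\rho(x)=\frac{(x-X)(x-q)}{x(x-P)}=1+\frac1P\left(\frac{s(P-X)}{x-P}-\frac{qX}{x}\right)>0.
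\]
The derivative $\rho'(x)$ has the sign of $qX(1-P/x)^2-s(P-X)$. This expression is negative if $X\le0$, and it is increasing in $x$ if $X>0$.

In the first case of \eqref{eq:wstar}, the minimum of $\rho$ is therefore at $x=1$. Since $1-X=(1-P)/((1-s)(1-\ell))$, we get $\rho(1)=w^*$. In the second case, $X>0$ and $\sigma=\sqrt{s(P-X)/(qX)}<1-P$. The minimum is at $x=P/(1-\sigma)$, and its value is $1-qX(1-\sigma)^2/P^2=w^*$.

Thus \eqref{eq:A} holds for all $w\in[0,1]$ exactly when it holds for $w=1$, that is, when $F(1)=s/(1-q)\ge X$. By the formula for $1-X$, this is equivalent to $(1-s)(1-\ell)\le1-q$, which is the stated inequality.

\paragraph{Part (b).}
Let $w>w^*$ and $\Gamma=f_\ell\circ G$. The map $\Gamma$ is continuous on $[x^*,1]$, exceeds $x^*$ at $x^*$, and is below $x^*$ somewhere on this interval. In particular $\ell<x^*$, and the set
\[
U=\{x\in(x^*,1):q<\Gamma(x)<x^*\}
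\]
is open and nonempty. Every $x_1\in U$ equals $f_\ell(R_1)$ for some $R_1\in(0,1)$.

Suppose first that $w<1$ or $N=2$. Choose $x_1\in U$ so that the all-low path $x_i=\Gamma^{i-1}(x_1)$, $i\le N$, avoids $q$ and $x^*$. For $N=2$ this is automatic. For $w<1$ it excludes only finitely many points, because each of the three branches of $\Gamma$ is a nonconstant rational function. Both $\Gamma$ and sales are then smooth near every $x_i$.

Let $V_i(x)$ be the revenue in periods $i,\dots,N$ when period $i$ has post-advertisement reputation $x$ and all later levels are low. Put $B_i=(1-x_i)V_i'(x_i)$. For $C>0$ and small $\epsilon>0$, choose
\[
H^\alpha=\ell+(1-\ell)\epsilon,\qquad c_A=\frac{\epsilon C}{H-L}.
\]
A high advertisement acts as a low one followed by $f_\epsilon$. By the chain rule, using $H$ on a set $I$ of periods changes the all-low profit by
\[
\epsilon\sum_{i\in I}(B_i-C)+O(\epsilon^2).
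\]
If $C$ differs from every $B_i$ and $\epsilon$ is small, the unique optimum is $I=\{i:B_i>C\}$. It therefore suffices to find $i<j$ with $B_j>\max\{B_i,0\}$, and to take $C$ between these two values.

Sales are constant near $x_1$, so
\[
B_1=\frac{(1-x_1)G'(x_1)}{1-G(x_1)}\,B_2.
\]
The fraction is less than one, because $G'(x_1)\le1-w$ and $1-G(x_1)>(1-w)(1-x_1)$. If $B_2>0$, take $(i,j)=(1,2)$. Otherwise let $j$ be the last period with $q<x_j<x^*$; period 2 is one such period. Sales after period $j$ are locally constant, so $B_j=(1-x_j)pD'(x_j)>0$. Hence $j>2$, and we take $i=2$.

It remains to treat $w=1$ and $N>2$. Use the two-period data just constructed, for which $(L,H)$ is the unique optimum. Take $\epsilon$ small enough that $q<x_2<x^*$ under all four choices of $(A_1,A_2)$. Then $R_3=1$ under all four, so every optimal sequence begins with $(L,H)$. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

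We first make the formula regular, then express it as a system of inequalities, and finally build a market that checks one inequality per cycle.

\subsection{Formulas with Few Shapes}

Consider a clause on at most three distinct variables from $\{1,\dots,n\}$. Its \emph{anchor} $a$ is its least variable. Its \emph{shape} is the function $\chi:\{0,\dots,n-1\}\to\{1,-1,0\}$ whose value at $o$ records whether variable $a+o$ occurs positively, negatively or not at all.

\begin{lemma}\label{lem:route}
A 3-CNF formula with $K\ge2$ clauses can be converted in polynomial time into an equisatisfiable formula whose clauses have at most three distinct variables and $M=O(\log K)$ shapes. The number $n$ of variables satisfies $K\le n=O(K\log K)$.
\end{lemma}

\begin{proof}
We use the following routing theorem \cite{Benes,Waksman}. If $W=2^b$, every permutation of $\{0,\dots,W-1\}$ factors as $\pi_{2b-1}\circ\dots\circ\pi_1$, where each $\pi_g$ is a permutation that changes at most one binary digit of its argument. The factors can be found in time polynomial in $W$.

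Repeat literals if necessary, so that each clause has exactly three. Let $W=2^b$ be the least power of two with $W\ge3K$. Number the variable occurrences $0,\dots,3K-1$, clause by clause. Choose a permutation that sends the occurrences of each variable to consecutive positions, and factor it as above. For $0\le g<2b$ and $0\le y<W$, create a variable $(g,y)$ with index $gW+y+1$. Impose the following constraints.
\begin{itemize}
\item Write each original clause on its three consecutive variables in layer $0$. This uses at most $8$ shapes.
\item For $g\ge1$, require $(g-1,y)$ and $(g,\pi_g(y))$ to be equal. Each equality is two clauses, and the indices differ by $W$ or by $W\pm2^i$ with $0\le i<b$. This uses at most $4b+2$ shapes.
\item In the last layer, require neighbors that carry the same original variable to be equal. This uses $2$ shapes.
\end{itemize}
The equalities can be satisfied exactly when all occurrences of each variable have the same value in layer $0$. The formulas are thus equisatisfiable, with $n=2bW$ and $M\le4b+12$.
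\end{proof}

\subsection{A System of Inequalities}\label{app:ineq}

Fix any formula on $n$ variables whose clauses have at most three distinct variables and shapes $\chi_1,\dots,\chi_M$. Put $T=(2M+1)n+2$. Define integers $d_1,d_2,\dots$ by
\[
d_2=-14,\qquad d_{2\mu n+2-o}=2\chi_\mu(o)\quad(1\le\mu\le M,\ 0\le o<n),
\]
with all other terms zero. In particular $d_1=0$. Each shape occupies a block of $n$ indices, and successive blocks are separated by $n$ zeros.

A clause with shape $\chi_\mu$ and anchor $a$ is assigned the \emph{row} $2\mu n+2+a$. Distinct clauses have distinct rows, all in $[2n+3,T]$. For $j\ge1$, set
\[
t_j=\begin{cases}
21,&3\le j\le n+2,\\
2\nu-1,&j\text{ is the row of a clause with $\nu$ negative literals},\\
7,&\text{any other }j\le T,\\
1,&j>T.
\end{cases}
\]
For nonnegative integers $k_1,k_2,\dots$, define the odd integers
\begin{equation}\label{eq:e}
e_j=t_j+\sum_{i=1}^{j-2}d_{j-i}k_i.
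\end{equation}

\begin{lemma}\label{lem:ineq}
If $e_1,\dots,e_T\ge1$, then $(k_1,\dots,k_n)$ is a satisfying $0$--$1$ assignment. Conversely, if $(k_1,\dots,k_n)$ is a satisfying assignment and $k_i=0$ for $i>n$, then $1\le e_j\le27$ for $j\le T$, and $e_j=1$ for $j>T$.
\end{lemma}

\begin{proof}
Call $k_i$ \emph{admissible} if $i\le n$ and $k_i\le1$, or if $i>n$ and $k_i=0$. We have $e_1=e_2=7$. Let $3\le j\le T$, suppose that $k_1,\dots,k_{j-3}$ are admissible, and write
\[
e_j=t_j-14k_{j-2}+J_j,\qquad J_j=\sum_{i=1}^{\min\{n,j-3\}}d_{j-i}k_i.
\]
The sum involves at most $n$ consecutive indices of $d$, all at least $3$. It meets at most one block, so $|J_j|\le6$.

If $k_{j-2}$ is not admissible, then $e_j\le21-28+6=-1$ for $j\le n+2$, and $e_j\le7-14+6=-1$ for $j>n+2$. If $k_{j-2}$ is admissible and $j$ is not the row of a clause, then $1\le e_j\le27$.

Suppose that $k_{j-2}$ is admissible and $j=2\mu n+2+a$ is the row of a clause. Then $k_{j-2}=0$. The terms of $J_j$ with $i<a$ fall among the zeros after block $\mu$, so $J_j=2\sum_{i=a}^n\chi_\mu(i-a)k_i$. It follows that $e_j$ is twice the number of true literals in the clause, minus one.

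Induction on $j$ now gives both assertions for $j\le T$. In the converse, if $j>T$ and $i\le n$, then $j-i>2Mn+2$. Hence $d_{j-i}=0$ and $e_j=1$.
\end{proof}

\subsection{The Market}

Put
\[
\beta=1000N,\qquad\gamma=-1/\beta,\qquad\eta=\beta^{-N-3},\qquad\lambda=w\eta/\beta^2.
\]
The function $\psi(\tau)=(1-w)(w\tau-2+1/\tau)$ satisfies $0<\psi'<1$ for $\tau\ge2/w$. It is below $\beta$ at $2/w$ and above $\beta$ at $(2+\beta/(1-w))/w$. Bisection therefore finds, in polynomial time, a rational $\tau\ge2/w$ with $|\psi(\tau)-\beta|\le\lambda$. Define
\[
\omega=w+(1-w)\lambda,\qquad q=\frac{(\tau-1)\omega}{1+(\tau-1)\omega},\qquad\hat x=q+(1-q)\omega,\qquad s=\frac{\hat x}{\tau}\Bigl(1-\frac1{w\tau}\Bigr).
\]
Since $w<\omega<1$ and $w\tau\ge2$, these numbers satisfy
\begin{equation}\label{eq:basic}
\frac12<q<\hat x<1,\qquad\hat x-q=(1-q)\omega=\frac{\hat x}{\tau},\qquad\frac{\hat x}{2\tau}\le s<\frac1\tau.
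\end{equation}
The formula is stored in the two numbers
\[
\delta=-\sum_{o\ge1}d_o\gamma^o,\qquad\bar r_1=-\sum_{o\ge0}t_{1+o}\gamma^o.
\]
We have $13/\beta^2\le\delta\le15/\beta^2$ and $|\bar r_1|\le42$. The instance is
\begin{gather*}
\alpha=p=S=1,\qquad u=0,\qquad m=1/q,\qquad\Lambda=1/s,\\
L=\lambda,\qquad H=(1+\delta)\lambda,\qquad R_1=q+(1-q)\lambda\bar r_1.
\end{gather*}
Clearly $R_1\in(0,1)$ and $L<H\le2\lambda\le1/500$. The series for $\delta$ is finite and the series for $\bar r_1$ has a geometric tail. All parameters are thus rational and computable in time polynomial in $N$ and $T$. The costs $c$ and $c_A$ do not affect the dynamics and may be chosen freely.

The \emph{height} of a reputation $x$ is $z=(x-q)/((1-q)\lambda)$. Demand is positive exactly when the post-advertisement height is positive.

\begin{lemma}\label{lem:local}
The instance has the following properties.
\begin{itemize}
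\item[(a)] Apply $\nu\le N$ advertisements, $k$ of them high, to a reputation of height $r$ with $|r|\le3\beta$, with no WoM in between. The resulting height is within $\eta$ of $r+\nu+\delta k$.
\item[(b)] If $x$ has height in $(0,1]$, then $0<D(x)<S$, and hence $G(x)=f_w(x)$.
\item[(c)] If $y$ has height $1+v$ with $0\le v\le1$, then $D(f_w(y))>S$, and the height of $G(f_w(y))$ is within $\eta$ of $-\beta v$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let the levels be $a_1,\dots,a_\nu$. Put $Q=\prod_i(1-a_i)$ and $E=\sum_ia_i=\lambda(\nu+\delta k)\le2\lambda N$. Since $1-x=(1-q)(1-\lambda z)$, the resulting height is $rQ+(1-Q)/\lambda$. Using $1-E\le Q\le\min\{1,\,1-E+E^2/2\}$, we bound the error by
\[
|r|E+\frac{E^2}{2\lambda}\le\lambda(6\beta N+2N^2)\le\lambda\beta^2\le\eta.
\]

(b) By \eqref{eq:basic}, $0<x-q\le(1-q)\lambda\le2\lambda s/w$ and $x>1/2$. Thus $0<D(x)/\Lambda\le4\lambda s/w<s$.

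(c) We have $f_w(y)=\hat x+(1-w)(1-q)\lambda v\ge\hat x$ and $D(\hat x)=\Lambda/\tau>S$. For $x\ge\hat x$,
\[
G(x)=(1-w)x+ws+\frac{wsq}{x-q}.
\]
Put $\kappa=wsq/(\hat x-q)^2=(w\tau-1)(\tau-1)/\tau$. Then
\[
G(\hat x)=(1-w)\hat x+ws\tau=q,\qquad G'(\hat x)=1-w-\kappa=-\frac{\psi(\tau)}{1-w},\qquad0\le G''(x)\le\frac{2\kappa}{(1-q)\omega}.
\]
Let $\Phi(v)$ be the height of $G(f_w(y))$. It follows that $\Phi(0)=0$ and $\Phi'(0)=-\psi(\tau)$. Since $(1-w)\kappa=\psi(\tau)+(1-w)^2\le\beta+2$, we also have $0\le\Phi''\le2\lambda(\beta+2)/w$. Taylor's theorem gives
\[
|\Phi(v)+\beta v|\le\lambda+\lambda(\beta+2)/w\le(\beta+3)\eta/\beta^2\le\eta.\qedhere
\]
\end{proof}

\subsection{The Cycles}

Fix any sequence in $\{L,H\}^N$ and divide the horizon into consecutive \emph{cycles}. A cycle runs through its first period with positive demand and includes one further period. The horizon may cut the last cycle short. Each cycle thus has at most two periods with positive demand.

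Let $k_j$ be the number of high periods in cycle $j$, with $k_j=0$ if there is no such cycle, and define $e_j$ by \eqref{eq:e}. Note that $e_{j+1}$ depends only on the cycles before $j$. Call cycle $j$ \emph{regular} if it starts within the horizon and $e_1,\dots,e_j\ge1$. Cycle 1 is regular.

\begin{lemma}\label{lem:cycle}
Let cycle $j$ be regular.
\begin{itemize}
\item[(a)] If $e_{j+1}\ge1$, the cycle lasts $e_j+1$ periods and ends with a sell-out, unless the horizon ends earlier.
\item[(b)] If $e_{j+1}\le-1$, demand is zero in every period after the cycle.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_j$ be the height of the reputation at the start of cycle $j$, before advertising. We compare it with
\[
\bar r_j=-\sum_{o\ge0}\gamma^o\Bigl(t_{j+o}+\sum_{i<j}d_{j+o-i}k_i\Bigr).
\]
Since $\sum_ik_i\le N$, each bracket has absolute value at most $21+14N\le35N$. Since $d_1=0$, the brackets for $o=0$ and $o=1$ are $e_j$ and $e_{j+1}$. Together with the definition of $\delta$, this gives
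\begin{equation}\label{eq:shift}
\Bigl|\bar r_j+e_j-\frac{e_{j+1}}\beta\Bigr|\le\frac{70N}{\beta^2},\qquad\bar r_{j+1}=-\beta(\bar r_j+e_j+\delta k_j).
\end{equation}
We prove the lemma by induction over regular cycles, together with the estimate
\begin{equation}\label{eq:err}
|r_j-\bar r_j|\le(\beta^j-2)\eta.
\end{equation}
The estimate holds for $j=1$ because $r_1=\bar r_1$.

Assume \eqref{eq:err} for a regular cycle $j$. As $j\le N$, we have $|r_j-\bar r_j|+\eta\le\beta^{-3}$ and $|r_j|\le3\beta$. Let $z_\nu$ be the height obtained by applying the next $\nu$ advertisements to $r_j$ with no WoM in between. Here and below, only periods within the horizon are considered. Lemma~\ref{lem:local}(a), \eqref{eq:shift} and $\delta\le15/\beta^2$ give
\[
\Bigl|z_\nu-(\nu-e_j)-\frac{e_{j+1}}\beta\Bigr|\le\frac{85N}{\beta^2}+\frac1{\beta^3}<\frac1{2\beta}.
\]
Because $1\le|e_{j+1}|\le35N$, the number $z_\nu-(\nu-e_j)$ has the sign of $e_{j+1}$ and absolute value less than $0.04$.

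Put $\nu^*=e_j$ in case (a) and $\nu^*=e_j+1$ in case (b). Then $z_\nu<0$ for $1\le\nu<\nu^*$. Both $z_{\nu^*}$ and $v=z_{\nu^*+1}-1$ lie in $(0,0.04)$ in case (a), and both lie in $(0.96,1)$ in case (b).

There is no WoM while demand is zero, so $z_\nu$ is the actual post-advertisement height for $\nu\le\nu^*$. Demand first becomes positive in period $\nu^*$ of the cycle, and by Lemma~\ref{lem:local}(b) WoM then acts as $f_w$. This map commutes with the next advertisement. The next post-advertisement reputation is therefore $f_w(y)$, where $y$ has height $1+v$. By Lemma~\ref{lem:local}(c), that period is a sell-out and
\[
|r_{j+1}+\beta v|\le\eta.
\]

In case (a), the cycle thus has the stated length and ending. By Lemma~\ref{lem:local}(a), $v$ is within $\eta$ of $r_j+e_j+\delta k_j$. Using \eqref{eq:shift} and \eqref{eq:err}, we obtain
\[
|r_{j+1}-\bar r_{j+1}|\le\beta(\beta^j-1)\eta+\eta\le(\beta^{j+1}-2)\eta,
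\]
which continues the induction.

In case (b), $-2\beta<r_{j+1}<-0.95\beta$. By Lemma~\ref{lem:local}(a), up to $N$ further advertisements leave the height below $-0.95\beta+2N+\eta<0$. Demand therefore never returns.
\end{proof}

\subsection{Completion of the Proof}\label{app:complete}

Apply the construction to the formula produced from $\varphi$ by Lemma~\ref{lem:route}. Then $K\le T=O(K\log^2K)$.

Suppose that this formula has a satisfying assignment. Use $H$ in the first period of cycle $j$ if $j\le n$ and variable $j$ is true, and use $L$ in all other periods. By Lemmas~\ref{lem:ineq} and~\ref{lem:cycle}, every cycle is regular and every completed cycle ends with a sell-out. The first $T$ cycles last at most $28$ periods each, and later cycles last two. If $N\ge28T$, the number of sell-outs is at least
\[
T+\lfloor(N-28T)/2\rfloor\ge N/2-14T.
\]
If $N<28T$, the bound is trivial. This proves part (a).

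Conversely, suppose that a sequence has positive demand in more than $2T$ periods. Then demand is positive at some time after cycle $T$. If $e_j\le-1$ for a least $j\le T$, then $j\ge2$ and cycle $j-1$ is regular, which contradicts Lemma~\ref{lem:cycle}(b). As the $e_j$ are odd, we conclude that $e_1,\dots,e_T\ge1$. By Lemma~\ref{lem:ineq}, $(k_1,\dots,k_n)$ is a satisfying assignment. This proves part (b). \qed

\section{Proof of Corollary \ref{cor:hard}}\label{app:cor}

The instances above have $p=S=1$.

(a) Take $N=400T$, $c=1/4$ and $c_A=1$. If the formula is satisfiable, then
\[
\Pi^*\ge\frac N2-14T-\frac N4-\frac N{500}>\frac N5.
\]
Any sequence with positive demand in at most $2T$ periods has $\Pi\le2T-N/4<-N/5$. If the formula is unsatisfiable, this applies to every sequence.

(b) Take $N=(56T)^{\lceil1/\epsilon\rceil}$, which is polynomial in $K$. Maximum sales are at least $N/4$ in the satisfiable case and at most $2T$ otherwise. The ratio of these bounds is $N/(8T)>N^{1-\epsilon}$.

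(c) Start the construction in Appendix~\ref{app:ineq} from the formula with $n$ positive unit clauses, one for each variable. It has one shape, so $T=3n+2$. Use the costs and horizon of part (a). Then $N\le2000n$ and $\Pi^*>N/5$. A sequence with $\Pi>-N/5$ has positive demand in more than $2T$ periods, so the argument of Appendix~\ref{app:complete} gives $k_1=\dots=k_n=1$. Each of its first $n$ cycles has at least two periods, exactly one of which is high. The sequence therefore changes level at least $n\ge N/2000$ times. \qed

\end{appendices}
\end{document}
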